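# How Narrow Can a Goldstein Line Search Be? Sharp Thresholds for Steepest Descent on Quadratics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Kendricks, Xu and Tang widened the set of step sizes that a line search accepts. We ask how wide this set must be in order to contain fast steps. We study steepest descent on uniformly convex quadratics in Hilbert space, with a Goldstein rule that keeps the $k$th step within relative distance $(c+o(1))/k$ of the exact step. Let $\kappa$ be the condition number. There is an explicit critical constant $c_*$, numerically about $0.175$. If $c>c_*$, some sequence of accepted steps converges R-linearly with factor $1-\Omega(1/\sqrt\kappa)$. If $c<c_*$ and the initial gradient has a spectral density bounded below, none has an asymptotic factor better than $1-O(1/\kappa)$. Under the same spectral assumption, a second explicit threshold decides whether the best factor along a subsequence equals the Chebyshev factor. The modified Goldstein rule of Shi *et al.* has neither threshold when the spectrum lies above $1/2$.

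**Keywords:** Line Search Method; Goldstein Rule; Steepest Descent; Convergence Rate; Logarithmic Potential

## 1. Introduction

Let $A$ be a bounded, self-adjoint, uniformly positive operator on a real Hilbert space. We minimize $f(x)=\frac12\langle A(x-x^*),x-x^*\rangle$ by the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\theta_k\frac{\|g_k\|^2}{\langle Ag_k,g_k\rangle},$$

where $g_k=\nabla f(x_k)$. Write $f_k=f(x_k)$. The exact line search is $\theta_k=1$. Two inexact rules will be considered, with parameters $\sigma_k\in(0,\frac12]$ that may vary with $k$.

**Goldstein Rule** [1]. The step satisfies

$$\sigma_k\le\frac{f_k-f_{k+1}}{\alpha_k\|g_k\|^2}\le1-\sigma_k.\tag{1}$$

**Modified Goldstein Rule** [2]. The step satisfies

$$\sigma_k\min\left\{\frac{\alpha_k}2,1\right\}\le\frac{f_k-f_{k+1}}{\alpha_k\|g_k\|^2}\le1-\sigma_k.\tag{2}$$

The middle quotient equals $1-\theta_k/2$. Thus (1) says that $|\theta_k-1|\le\eta_k$, where $\eta_k=1-2\sigma_k$.

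Shi, Kendricks, Xu and Tang [2] introduced (2), with a fixed parameter, to enlarge the range of accepted steps. They proved R-linear convergence and reported savings in computation. Their analysis does not show that a larger range contains faster steps. This suggests two questions. How quickly can the range shrink before fast convergence becomes impossible? Does the modification change the answer?

The two extreme cases are well understood. Exact steps settle into a zigzag, as Akaike [3] proved in $R^n$ and Pronzato, Wynn and Zhigljavsky [4] proved in Hilbert space. When the spectrum fills an interval, the asymptotic factor is $1-\Theta(1/\kappa)$; see also [5]. Unrestricted steps attain the Chebyshev factor $R_C=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, through Chebyshev roots [6] or arcsine-distributed inverse steps [7,8]. Those steps are not required to be close to the exact step, or even to decrease $f$.

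Between the extremes, fixed or random relaxation of the exact step is observed to help considerably [4,9]. We know of no published result that obtains the order $\sqrt\kappa$ with $\theta_k\to1$, or that determines how much relaxation is necessary.

In this paper we show that the critical width is $c_*/k$, and we give a formula for $c_*$. Small perturbations can change the amplitude of the zigzag, but only at a limited speed. A large amplitude gives fast convergence, but it excites the middle of the spectrum. The constant $c_*$ is the least width at which the amplitude can cross the unstable range in time.

Our results are asymptotic, and they concern the best steps that a rule accepts, not a particular search procedure. We use Hilbert space because in $R^n$ unrestricted steps can terminate, which leaves no asymptotic factor for comparison.

Section 2 gives two properties of nearly exact steps. Section 3 relates long runs to a control problem, and Section 4 finds its critical constant. The rate theorems are proved in Section 5.

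## 2. Narrowing Line Search Rules

We use the following assumptions.

**(H1).** The support of the spectral measure of $g_0$ has least point $m$ and greatest point $L$, with $0<m<L$. We put $\kappa=L/m$.

**(H2).** $k\eta_k\to c\in[0,\infty)$.

For lower bounds we also need

**(H3).** The spectral measure of $g_0$ dominates a positive multiple of Lebesgue measure on $[m,L]$.

Assumption (H1) is in force throughout. A run is *admissible* if every step satisfies (1). Taking infima over admissible runs, define

$$\underline R=\inf\liminf_{k\to\infty}\|g_k\|^{1/k},\qquad \overline R=\inf\limsup_{k\to\infty}\|g_k\|^{1/k}.$$

Restrict $A$ to the closed span of the vectors $A^jg_0$, and set

$$\rho=\frac{L+m}{L-m},\qquad B=\rho I-\frac{2A}{L-m}.$$

The spectrum of $B$ lies in $[-1,1]$. Let $\nu_k$ be the spectral probability measure of $q_k=g_k/\|g_k\|$ for $B$, with mean $a_k$ and standard deviation $b_k$. In all runs below, $b_k>0$. Put

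$$\epsilon_k=(\rho-a_k)\left(1-\frac1{\theta_k}\right),\quad z_k=a_k+\epsilon_k,\quad \beta_k=\sqrt{b_k^2+\epsilon_k^2},\quad \xi_k=\sqrt{1-b_k^2}.$$

We call $\xi_k$ the *amplitude*. It satisfies $\xi_k\ge|a_k|$. Since $I-\alpha_kA=(B-z_k)/(\rho-z_k)$,

$$d\nu_{k+1}(u)=\frac{(u-z_k)^2}{\beta_k^2}\,d\nu_k(u),\qquad \frac{\|g_{k+1}\|}{\|g_k\|}=\frac{\beta_k}{\rho-z_k}.\tag{3}$$

The first lemma extends Akaike's monotonicity of the variance [3] to inexact steps.

**Lemma 2.1** Let $y_k=(B-a_k)q_k/b_k$, $a_k'=\langle By_k,y_k\rangle$ and $D_k=(a_k-a_k')/2$. Then

$$a_{k+1}=\frac{b_k^2(a_k'-2\epsilon_k)+\epsilon_k^2a_k}{\beta_k^2},\tag{4}$$

$$\xi_{k+1}^2\le\xi_k^2+4\frac{b_k^2}{\beta_k^2}\,\epsilon_k(D_k+\epsilon_k),\qquad \xi_{k+1}\le\xi_k+2|\epsilon_k|,\tag{5}$$

$$(1\mp a_k)(1\mp a_{k+1})\ge\beta_k^2-2|(1\mp z_k)\epsilon_k|.\tag{6}$$

**Proof.** Drop the index $k$. The vectors $q,y$ are orthonormal, $\langle Bq,y\rangle=b$, and $q_{k+1}=(by-\epsilon q)/\beta$. This gives (4).

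The unit vector $w=(\epsilon y+bq)/\beta$ is orthogonal to $q_{k+1}$, so

$$b_{k+1}\ge|\langle Bq_{k+1},w\rangle|=b\left|1-\frac{2\epsilon(D+\epsilon)}{\beta^2}\right|.$$

Squaring and using $(1-t)^2\ge1-2t$ gives the first part of (5). The compression of $B$ to the span of $q,y$ has eigenvalues that differ by $2\sqrt{D^2+b^2}\le2$. Hence $|D|\le\xi$, and the second part follows.

Finally, $\langle(I\mp B)q,q_{k+1}\rangle=\mp\beta-(1\mp z)\epsilon/\beta$. The Cauchy-Schwarz inequality for the positive semidefinite operator $I\mp B$ gives (6). ∎

By (3), the polynomial $P_N(u)=\prod_{k<N}(u-z_k)/\beta_k$ has norm one in $L^2(\nu_0)$. Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. It is continuous and vanishes on $[-1,1]$.

Every real polynomial $P$ of degree $N$ satisfies the classical inequalities

$$\max_{[-1,1]}P^2\le\frac{(N+1)^2}2\int_{-1}^1P^2,\qquad |P(\zeta)|\le e^{NG(\zeta)}\max_{[-1,1]}|P|.$$

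Under (H3), therefore,

$$|P_N(\zeta)|\le C(N+1)e^{NG(\zeta)}\quad\text{for all complex }\zeta,\tag{7}$$

where $C$ depends only on $\nu_0$.

**Lemma 2.2** Consider any sequence of runs from $x_0$, of lengths $N\to\infty$, with a common bound $|\epsilon_k|\le C/(k+1)$. Assume either (H3), or that all $z_k$ lie in a fixed compact subinterval of $(-1,1)$. Then

$$\frac1N\sum_{k<N}\big(|a_k+a_{k+1}|+\xi_k-|a_k|\big)\to0.$$

**Proof.** Let $\zeta=\pm1+i\delta$ with $\delta>0$ small. We first show that

$$\limsup_N\frac1N\log|P_N(\zeta)|\le E(\delta),\qquad E(\delta)\to0\quad(\delta\to0).\tag{8}$$

Under (H3), this follows from (7). In the other case, $|P_N|$ increases on $[1-\delta,1]$, so $P_N(1-\delta)^2\le1/\nu_0([1-\delta,1])$. Moving from $1-\delta$ to $1+i\delta$ multiplies the modulus of each factor by $1+O(\delta)$. The same argument applies at $-1$.

Put $X_k=|\zeta-z_k||\zeta-z_{k+1}|$, so that $X_k\ge|1\mp z_k||1\mp z_{k+1}|+\delta^2$. By (6), $X_k\ge\beta_k^2$ for $k\ge k_0(\delta)$. For these $k$,

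$$0\le X_k-\beta_k^2\le C\log(X_k/\beta_k^2).$$

The $\beta_k$ are bounded above and $|\zeta-z_k|\ge\delta$. Hence the sum of these logarithms over $k_0\le k<N-1$ is at most $2\log|P_N(\zeta)|+O_\delta(1)$. Moreover,

$$X_k-\beta_k^2=(1\mp a_k)(1\mp a_{k+1})-b_k^2+O(\delta+1/k).$$

Use (8) and let $\delta\to0$. For both signs, the mean absolute value of $(1\mp a_k)(1\mp a_{k+1})-b_k^2$ tends to zero. By subtraction and addition, the same holds for $a_k+a_{k+1}$ and $\xi_k^2+a_ka_{k+1}$. It therefore holds for $\xi_k^2-a_k^2\ge(\xi_k-|a_k|)^2$. ∎

## 3. Limit Profiles

Define

$$Q(u,v)=\frac{|u^2-v^2|}{1-v^2}=\left|1-\frac{1-u^2}{1-v^2}\right|,\qquad j(v)=\frac12\log\frac{\rho^2-v^2}{1-v^2}.$$

In a zigzag of amplitude $v$, two steps multiply the size of the normalized component at $u$ by $Q(u,v)$. The number $j(v)>0$ is the decrease of $\log\|g_k\|$ per step.

**Theorem 3.1** Assume (H1)–(H3), and let $\gamma\ge2\rho c$. Every sequence of admissible runs of lengths $N\to\infty$ has a subsequence and a function $\psi:(0,1]\to[0,1]$ such that:

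1. $\psi(t)-\gamma\log t$ is nonincreasing;
2. $\log(1-\psi^2)$ is integrable, and $\int_0^t\log Q(u,\psi(s))\,ds\le0$ for all $t\in(0,1]$ and $u\in[-1,1]$;
3. $N^{-1}\log\|g_N\|\to-\int_0^1j(\psi(s))\,ds$.

**Proof.** By (5), the sequence

$$\xi_k+\sum_{i=k}^{N-1}\frac{2(\rho-a_i)\eta_i}{1-\eta_i}$$

is nonincreasing in $k$. At $k=\lfloor tN\rfloor$ the sum tends to $-2\rho c\log t$, because the terms containing $a_i$ cancel in pairs, up to $o(1)$, by Lemma 2.2. Helly's selection theorem gives a subsequence on which $\xi_{\lfloor tN\rfloor}\to\psi(t)$ for every $t$, and property 1 holds.

By Lemma 2.2 again, every continuous $\varphi$ satisfies

$$\frac1N\sum_{k<tN}\varphi(z_k)\to\frac12\int_0^t\big(\varphi(\psi)+\varphi(-\psi)\big)\,ds.\tag{9}$$

Let $S_N=N^{-1}\sum_{k<tN}\log\beta_k$. Fatou's lemma gives

$$\limsup S_N\le\frac12\int_0^t\log(1-\psi^2)\,ds.$$

For $\zeta=u+i\delta$, (7) and (9) give

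$$\liminf S_N\ge\frac12\int_0^t\log|\zeta^2-\psi^2|\,ds-tG(\zeta).$$

The right side is finite, which proves integrability. Use $|\zeta^2-\psi^2|\ge|u^2-\psi^2|$ and let $\delta\to0$ to obtain property 2.

Taking $u=1$ also shows that $S_N\to\frac12\int_0^t\log(1-\psi^2)\,ds$. Property 3 follows from (3) and (9), since $\rho-z_k\ge(\rho-1)/2$. ∎

We next show that suitable increasing profiles can be realized. Call a distribution function $F$ on $[0,1]$ *$\gamma$-feasible* if it is absolutely continuous, its density is bounded away from zero, $\log(1-v^2)$ is $dF$-integrable, and

$$F\le\gamma F'\ \text{ a.e.},\qquad \int\log Q(u,v)\,dF(v)\le0\quad(0\le u\le1).$$

Put $J(F)=\int j\,dF$.

**Theorem 3.2** Assume (H1) and (H2). Let $F$ be $\gamma_1$-feasible, where $\gamma_1<\gamma_2<2\rho c$. Then

$$\underline R\le e^{-J(F)},\qquad \overline R\le e^{-\mu J(F)},$$

where $\mu>0$ depends only on $F,\gamma_1,\gamma_2$ and $c$.

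**Proof.** *Step 1: the target profile.* Choose a small $\tau>0$, with $1/\tau$ an integer, such that $T=\tau+(1-\tau)F$ satisfies $T\le\gamma_2T'$. Fix $\ell\in(\xi_0,1)$ and put $\psi(t)=\min\{\ell,T^{-1}(t)\}$ on $[\tau,1]$. Then $\psi(\tau)=0$ and

$$0\le\psi(t')-\psi(t)\le\gamma_2\log(t'/t)\qquad(t\le t').\tag{10}$$

We also have

$$\int_\tau^t\log Q(u,\psi(s))\,ds\le0\qquad(|u|\le1,\ \tau\le t\le1).\tag{11}$$

Indeed, if $Q(u,\psi(t))\le1$, the integrand is nonpositive at all earlier times. Otherwise, removing the truncation at $\ell$ and extending the integral to $1$ can only increase it. The result is $(1-\tau)\int\log Q\,dF\le0$.

Put $d=(1-\ell)/4$ and $\ell'=\ell+3d$, and fix an integer $K>e^{16/c}$. Take $N_0$ exact steps, where $N_0$ is large. The rest of the run is divided into blocks. A block that starts at $N'$ has a centering phase ending at $n=2KN'$, followed by a sweep ending at $N=n/\tau$. We maintain

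$$\xi_k\le\ell+d,\qquad |z_k|\le\ell+2d,\qquad |\epsilon_k|\le C/(k+1).\tag{12}$$

The initial steps satisfy (12) by (5). Below, $o(1)$ refers to $N'\to\infty$ and is uniform over all histories satisfying (12). Lemma 2.2 has this uniformity because it applies to arbitrary sequences of runs. Thus one choice of $N_0$ will serve for all blocks.

*Step 2: centering.* For $N'\le k<n$, set

$$\epsilon_k=\min\left\{\frac{|D_k|}2,\frac c{2k}\right\}\quad\text{if }D_k<0\text{ and }a_k\le0,$$

and $\epsilon_k=0$ otherwise. These steps are admissible, since $0\le1-1/\theta_k\le c/(2k)$. As $\epsilon_k\le b_k$, (5) yields

$$\xi_k^2-\xi_{k+1}^2\ge\epsilon_k|D_k|.$$

In particular, (12) persists.

We claim that $\xi_{KN'}=o(1)$. Otherwise $\xi_k$ stays bounded away from zero on $[N',KN']$ along some sequence of blocks. By (4), $D_k=(a_k-a_{k+1})/2+O(1/k)$. By Lemma 2.2, all but $o(N')$ of the pairs $\{2i,2i+1\}$ in this range then contain an index with $a_k<0$ and $D_k\le-\xi_k/2$. At that index, $\xi_k-\xi_{k+1}\ge c/(8k)$. The total decrease is at least $\frac c{16}\log K-o(1)>1$, which is impossible.

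For $KN'\le k<n$ we therefore have $z_k=o(1)$ and $\beta_k=1+o(1)$. Let $\Delta_k=\nu_k((-\ell',\ell'))$. By (3), each of these $n/2$ steps multiplies $\Delta_k$ by at most $\ell'^2+o(1)\le\ell'$. Hence

$$\Delta_n\le e^{-2\chi N},\qquad \chi=-\tfrac14\tau\log\ell'>0.$$

Also $\nu_n$ tends weakly to $\frac12(\delta_{-1}+\delta_1)$, because $\xi_n=o(1)$.

*Step 3: the sweep.* Write $\psi_k=\psi(k/N)$. For even $k$ with $n\le k<N$, set

$$\epsilon_k=\frac{\rho-\psi_k}{4\rho}(\psi_{k+2}-\psi_k),\qquad \epsilon_{k+1}=-\frac{\rho+\psi_k}{4\rho}(\psi_{k+2}-\psi_k).\tag{13}$$

In this step we use only the facts that these perturbations are $O(1/N)$ and that

$$2\epsilon_k-2\epsilon_{k+1}=\psi_{k+2}-\psi_k.\tag{14}$$

We prove that, uniformly for $n\le k\le N$,

$$a_k=(-1)^k\psi_k+o(1),\qquad b_k^2=1-\psi_k^2+o(1).\tag{15}$$

Fix $\delta\in(0,d)$, to be chosen shortly. Suppose inductively that

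$$|a_i-(-1)^i\psi_i|\le\delta,\qquad\Delta_i\le e^{-\chi N}\qquad(n\le i<k).$$

Both inequalities hold at $i=n$. They imply $|z_i|\le\ell+2d$.

Let $u_i^\pm$ and $\Sigma_i^\pm$ be the mean and variance of $\nu_i$ conditioned on $\pm[\ell',1]$. On these intervals, the weight $(u-z_i)^2$ is at most $4$ and has outward derivative at least $2d$. Reweighting changes the mean by the covariance of $u$ with the weight, divided by the mean weight. Thus

$$\pm(u_{i+1}^\pm-u_i^\pm)\ge\tfrac d2\Sigma_i^\pm.$$

Since $u_n^\pm=\pm1+o(1)$, both sequences $u_i^\pm$ are monotone and stay within $o(1)$ of $\pm1$. It follows that $\sum_{n\le i<k}\Sigma_i^\pm=o(1)$ and $b_i^2=1-a_i^2+o(1)$.

Replace $\nu_i$ by the probability measure on $\{u_i^-,u_i^+\}$ with mean $a_i$. By Taylor's formula, this changes the second and third moments by $O(\Sigma_i^++\Sigma_i^-+\Delta_i)$. The number

$$a_i'=a_i+b_i^{-2}\int(u-a_i)^3\,d\nu_i$$

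is a smooth function of these moments, as $b_i$ is bounded away from zero. For a two-point measure, $a_i+a_i'$ is the sum of the two points. Hence (4) gives

$$a_{i+1}+a_i=(u_i^+-1)+(u_i^-+1)-2\epsilon_i+O(\Sigma_i^++\Sigma_i^-+\Delta_i+N^{-2}).$$

Multiply by $(-1)^{i+1}$ and sum. The first two terms on the right are monotone sequences of size $o(1)$, so their alternating sums are $o(1)$. The errors also sum to $o(1)$. By (14), $(-1)^ka_k=\psi_k+o(1)$.

It remains to bound $\Delta_k$. Pairing consecutive factors in (3) gives

$$\Delta_k\le\Delta_n\exp\left(N\max_{|u|\le1}\int_\tau^{k/N}\log\big(Q(u,\psi(s))+C\delta\big)\,ds+O_\delta(1)\right),$$

where $C$ depends only on $\ell$. These integrals are continuous in $u$ and in the upper limit. As $\delta\downarrow0$, they decrease to the integrals in (11). By compactness, we may fix $\delta$ so that all of them are at most $\chi/2$. Then $\Delta_k\le e^{-\chi N}$ for large $N$. This closes the induction and proves (15) and (12).

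*Step 4: admissibility and rate.* By (10), (13) and (15), each step of the sweep satisfies

$$|1-1/\theta_k|=\frac{|\epsilon_k|}{\rho-a_k}\le(1+o(1))\frac{\gamma_2}{2\rho k}.$$

It is admissible because $\gamma_2<2\rho c$. By (3) and (15),

$$\|g_N\|=\|g_n\|e^{-(J_\ell+o(1))N},\qquad J_\ell=\int_\tau^1j(\psi(s))\,ds.$$

Since $f$ decreases, $\|g_k\|\le\sqrt\kappa\,\|g_i\|$ whenever $i\le k$. Successive block ends have ratio $2K/\tau$. Therefore

$$\liminf\|g_k\|^{1/k}\le e^{-J_\ell},\qquad \limsup\|g_k\|^{1/k}\le e^{-\tau J_\ell/(2K)}.$$

As $\ell\uparrow1$, $J_\ell\to(1-\tau)J(F)$. This proves the bound on $\overline R$ with $\mu=\tau(1-\tau)/(2K)$. Letting $\tau\to0$ proves the bound on $\underline R$. ∎

## 4. The Critical Constants

For $\gamma>0$ and $0<p<1$, define

$$h_\gamma(v)=\frac{e^{-(1-v)/\gamma}}\gamma,\qquad M_\gamma(r)=\int_r^1\frac{v\,h_\gamma(v)}{\sqrt{v^2-r^2}}\,dv,\qquad \Phi_\gamma(p)=\int_p^1\frac{M_\gamma(r)-1}{r\sqrt{1-r^2}}\,dr.$$

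The two critical constants are

$$\gamma_*=\inf\{\gamma>0:\Phi_\gamma(p)\le0\text{ for all }p\in(0,1)\},\qquad \gamma_C=\max_{0\le\phi\le\pi/2}\phi\cos\phi,$$

and we put $c_*=\gamma_*/2$.

**Remark.** Coarse numerical quadrature gives $\gamma_*\approx0.35$, while $\gamma_C\approx0.561$. No proof below uses these values.

Let $\omega_r$ be the probability measure with density $2/(\pi\sqrt{r^2-v^2})$ on $[0,r)$. Its potential is classical [10]:

$$\frac12\int\log|u^2-v^2|\,d\omega_r(v)=\log\frac r2+\operatorname{arcosh}\max\left\{\frac ur,1\right\}\qquad(u\ge0).\tag{16}$$

Consequently the distribution function $F_C(v)=\frac2\pi\arcsin v$ of $\omega_1$ is $\gamma_C$-feasible, and $J(F_C)=\operatorname{arcosh}\rho=-\log R_C$.

**Lemma 4.1** For each $p\in(0,1)$ there is a probability measure $\pi_p$ on $[0,p]$ such that

$$V_p(v)=\frac12\int\log Q(u,v)\,d\pi_p(u)$$

is continuous and nondecreasing on $[0,1)$, and

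$$\Phi_\gamma(p)=\int_0^1V_p\big((1+\gamma\log s)_+\big)\,ds.\tag{17}$$

Moreover, $0<\gamma_*<\gamma_C$.

**Proof.** Let $\Omega$ be the complement of $[0,p^2]$ in the Riemann sphere. Choose $\pi_p$ so that its image under $u\mapsto u^2$ is the harmonic measure of $\Omega$ at $1$. The balayage formula [10] gives

$$2V_p(v)=G_\Omega(1,v^2)-G_\Omega(1,\infty),$$

where $G_\Omega$ is the Green function, extended by zero on the slit. The map $y\mapsto\sqrt{1-p^2/y}$ takes $\Omega$ conformally onto the right half-plane. Hence

$$V_p(v)=\operatorname{artanh}\frac{\sqrt{(v^2-p^2)_+}}{v\sqrt{1-p^2}}-\operatorname{artanh}\sqrt{1-p^2}
=\int_p^1\left(\frac{v\,\mathbf 1_{r<v}}{\sqrt{v^2-r^2}}-1\right)\frac{dr}{r\sqrt{1-r^2}}.$$

Here the first term is zero for $v\le p$, and the last equality follows by differentiating in $p$. Thus $V_p$ is continuous, nondecreasing, and tends to $+\infty$ at $1$.

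For $s$ uniform on $(0,1)$, the variable $(1+\gamma\log s)_+$ has distribution function $e^{-(1-v)/\gamma}$ on $[0,1]$. Tonelli's theorem now gives (17). In particular, $\Phi_\gamma(p)\to\infty$ as $\gamma\to0$, so $\gamma_*>0$.

The mean of $F_C'/F_C$ over $[v,1]$ is continuous in $v$, strictly exceeds $1/\gamma_C$, and tends to infinity as $v\to0$ or $v\to1$. Therefore, for some $\gamma<\gamma_C$, we have $F_C(v)\le e^{-(1-v)/\gamma}$ for all $v$. By the monotonicity of $V_p$, (17) and (16),

$$\Phi_\gamma(p)\le\int V_p\,dF_C=0$$

for every $p$. Hence $\gamma_*<\gamma_C$. ∎

The next lemma shows that the tests $\pi_p$ detect every obstruction. Its proof represents a measure as a superposition of arcsine laws, a standard device for equilibrium problems with an external field [11].

**Lemma 4.2** For every $\gamma>\gamma_*$ there are $\lambda>0$ and a $\gamma$-feasible $F$ with $dF\ge\lambda\,dF_C$.

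**Proof.** Write $h$, $M$, $\Phi$ for the functions at the parameter $\gamma_*$. The function $M_\gamma(r)$ is jointly continuous, so $\Phi\le0$. Also $\max M\ge1$, since otherwise $\Phi_{\gamma'}\le0$ for some $\gamma'<\gamma_*$. Note that $M(0)<1$ and $M(1)=0$.

With $y=1-r^2$,

$$M(r)=\frac12\int_0^yh\big(\sqrt{1-t}\big)(y-t)^{-1/2}\,dt.$$

The function $h(\sqrt{1-t})$ is log-concave on $[0,1]$, and $t^{-1/2}\mathbf 1_{(0,1]}$ is unimodal. By Ibragimov's theorem [12], the convolution of a log-concave density with a unimodal density is unimodal. So $M$ is unimodal.

Let $p\le p'$ be the first and last points at which $M=1$. Then $M$ is nondecreasing on $[0,p]$, at least $1$ on $[p,p']$, and nonincreasing on $[p',1]$.

For $r<s$ we have $\int_r^sv(v^2-r^2)^{-1/2}\,d\omega_s(v)=1$. Uniqueness for Abel's integral equation therefore gives $h\,dv=-\int_0^1\omega_r\,dM(r)$. Define

$$dF_1=-\int_p^1\omega_r\,dM(r)=h\,dv+\int_0^p\omega_r\,dM(r).$$

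The first expression has mass $M(p)=1$. The second shows that $F_1$ is absolutely continuous, with $F_1'\ge h$ and with equality on $(p,1)$. Hence

$$F_1(v)\le1-\int_v^1h=\gamma_*h(v).$$

By (16) and integration by parts, $\frac12\int\log|u^2-v^2|\,dF_1(v)$ equals a constant plus $W(u)$, where $W=0$ on $[0,p]$ and

$$W(u)=\int_p^u\frac{(1-M(r))\,u}{r\sqrt{u^2-r^2}}\,dr\qquad(u>p).$$

We have $W\le0$ on $[0,p']$ and $W(1)=-\Phi(p)\ge0$.

For $u\ge p'$, split the integral at $p'$. The part over $[p,p']$ is nondecreasing in $u$, since $1-M\le0$ there and $u/\sqrt{u^2-r^2}$ decreases. The other part equals

$$\int_{p'/u}^1\frac{1-M(us)}{s\sqrt{1-s^2}}\,ds,$$

which is also nondecreasing. Thus $W\le W(1)$ on $[0,1]$, that is, $\int\log Q(u,v)\,dF_1(v)\le0$.

By (16), $F=(1-\lambda)F_1+\lambda F_C$ satisfies the same inequality. Finally, $F\le\gamma_*h+\lambda$ and $F'\ge(1-\lambda)h$. Since $h\ge h(0)>0$, we obtain $F\le\gamma F'$ for small $\lambda$. ∎

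## 5. Convergence Rate

**Theorem 5.1** Assume (H1) and (H2).

(a) If $c>c_*$, then $\overline R\le R_C^{\,\mu}$, where $\mu>0$ depends only on $c$.

(b) If $c<c_*$ and (H3) holds, then $\underline R\ge1-C/\kappa$, where $C$ depends only on $c$.

**Proof.** (a) Choose $\gamma_*<\gamma_1<\gamma_2<2c$, and take a $\gamma_1$-feasible $F$ from Lemma 4.2. These choices depend only on $c$. Since $j>0$, we have $J(F)\ge-\lambda\log R_C$. Theorem 3.2 applies because $\rho>1$.

(b) Choose $\gamma\in(2c,\gamma_*)$ and $p$ with $\Phi_\gamma(p)>0$. By (17) and monotone convergence, there is $\bar v\in(0,1)$ such that

$$\int_0^1V_p\big((\bar v+\gamma\log s)_+\big)\,ds>0.\tag{18}$$

By enlarging $C$, we may assume that $\kappa\ge2$ and that $\kappa$ is large enough for $2\rho c\le\gamma$.

Let $\psi$ be any profile given by Theorem 3.1. Integrating property 2 against $\pi_p$ gives $\int_0^1V_p(\psi(ts))\,ds\le0$ for every $t$. If $\psi(t)\ge\bar v$ for some $t$, property 1 gives $\psi(ts)\ge(\bar v+\gamma\log s)_+$. This contradicts (18), because $V_p$ is nondecreasing.

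Thus $\psi<\bar v$ everywhere. By property 3, every admissible run satisfies

$$\liminf\|g_k\|^{1/k}\ge e^{-j(\bar v)}\ge1-\frac{\rho^2-1}{2(1-\bar v^2)}.$$

Since $\rho^2-1=4\kappa/(\kappa-1)^2$, the assertion follows. ∎

**Theorem 5.2** Assume (H1)–(H3). If $2\rho c>\gamma_C$, then $\underline R=R_C$. If $2\rho c<\gamma_C$, then $\underline R>R_C$.

**Proof.** By (3), $\|g_N\|=\|g_0\|/P_N(\rho)$, so (7) gives $\underline R\ge R_C$. The first assertion follows from Theorem 3.2 with $F=F_C$.

Now suppose that $\underline R=R_C$, and let $\gamma>2\rho c$. We show that $\gamma\ge\gamma_C$. Choose admissible runs of lengths $N\to\infty$ with $\|g_N\|^{1/N}\to R_C$, and take a profile $\psi$ from Theorem 3.1. Put

$$U(\zeta)=\frac12\int_0^1\log|\zeta^2-\psi(s)^2|\,ds.$$

The function $U-G$ is harmonic off $[-1,1]$, including at infinity. By property 2 and upper semicontinuity, its upper boundary limits are at most $U(1)$. By property 3, it equals $U(1)$ at $\rho$. The maximum principle makes it constant, so $\psi$ has distribution function $F_C$.

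By (16), $\int_0^1\log Q(u,\psi)\,ds=0$ for all $u\in[0,1]$. Property 2 then gives $\int_t^1\log Q(u,\psi)\,ds\ge0$. If $\sup_{(t,1)}\psi<u<1$, the integrand would be negative. Hence $\sup_{(t,1)}\psi=1$ for every $t<1$, and property 1 gives $\psi(s)\ge1+\gamma\log s$ for $s<1$.

Fix $v\in(0,1)$ and let $t_v=\sup\{t<1:\psi(t)\le v\}$. Then $F_C(v)\le t_v<1$. For small $\delta>0$, property 1 shows that $v<\psi\le v+\delta$ on $(t_v,t_ve^{\delta/\gamma})$. Therefore

$$F_C(v+\delta)-F_C(v)\ge F_C(v)(e^{\delta/\gamma}-1).$$

Letting $\delta\to0$ gives $\gamma\ge\sqrt{1-v^2}\arcsin v$ for every $v$, that is, $\gamma\ge\gamma_C$. ∎

We finally turn to the modified rule.

**Theorem 5.3** Assume (H1) with $m>\frac12$, and define $\underline R,\overline R$ using (2) in place of (1). For every sequence $\sigma_k\in(0,\frac12]$,

$$\underline R\le R_C,\qquad \overline R\le R_C^{\,\mu_0},$$

where $\mu_0>0$ is an absolute constant.

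**Proof.** If $1\le\theta_k\le4m/(2m+1)$, then

$$\frac{\sigma_k\alpha_k}2\le\frac{\theta_k}{4m}\le1-\frac{\theta_k}2\le1-\sigma_k,$$

so (2) holds. This interval of values of $\theta_k$ has positive length because $m>\frac12$.

Use the construction of Theorem 3.2 with $c=1$, $F=F_C$, $\gamma_1=\gamma_C$ and $\gamma_2=1$. Replace (13) by

$$\epsilon_k=\tfrac12(\psi_{k+2}-\psi_k),\qquad\epsilon_{k+1}=0\qquad(k\text{ even}).$$

Equation (14) still holds, so (15) and the rate estimates are unchanged. All perturbations are now nonnegative, are $O(1/k)$, and vanish before $N_0$. For large $N_0$, every $\theta_k$ therefore lies in $[1,4m/(2m+1)]$. ∎

**Remark.** An assumption on the scale of $f$ is necessary here. If $L\le\frac12$ and $\sigma_k=\frac12$, the right inequality in (2) forces $\alpha_k\ge2$, and the modified rule reduces to the exact line search.

## 6. Conclusions

For quadratics satisfying (H3), a Goldstein range of relative half-width $c/k$ has three regimes when $\kappa$ is large.

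- For $c<c_*$, every admissible run has the asymptotic order of steepest descent.
- For $c_*<c<\gamma_C/(2\rho)$, the order $\sqrt\kappa$ is available, but the Chebyshev factor is not.
- For $c>\gamma_C/(2\rho)$, the Chebyshev factor can be approached arbitrarily closely along a subsequence.

When $m>\frac12$, the modified rule of [2] allows both kinds of fast convergence for every choice of its parameters. This includes $\sigma_k=\frac12$, where the original rule accepts only the exact step.

We have not decided the boundary cases $c=c_*$ and $2\rho c=\gamma_C$, or found the exact value of $\overline R$.
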